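# The Price of an Unknown Link for a Risk Score Shared Across Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma et al. (2017) relate several diseases in several populations to one nonparametric diet score, which enters each logistic risk model with its own intercept and slope. Ratios of the slopes compare the impact of diet across diseases. We ask how well these ratios can be estimated if the common link is also unknown. We assume that there are no adjustment covariates and that the index is known or root-$n$ estimable. We also assume that the link and score have $q\ge3$ continuous derivatives, that all risk curves have positive derivative, and that the steepest curve crosses the others. The intercepts and slopes then define affine contractions, and hence a self-similar set, whose Hausdorff dimension we call $d$.

We construct a single estimator whose error is always $O_p\{n^{-(q-1)/(2q+1-d)}\}$. For conditionally independent outcomes it attains the local minimax rate at every such configuration, and that rate is exactly $n^{-(q-1)/(2q+1-d)}$ when the flatter curves have disjoint ranges. If instead the smaller slopes sum to more than the largest, the rate is $n^{-1/2}$ on an open set of coefficients of full measure.

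**Some Key Words:** Combining data sets; Hausdorff dimension; Minimax rates; Self-similar sets; Single-index models; Unknown link.

**Short title:** Shared Scores with an Unknown Link

## 1 Introduction

We study a risk score that is shared by several diseases and populations, without specifying the link that converts it to a probability. When the risk curves cross, the sharing itself identifies the link and the relative effects of the score. The precision with which those effects can be estimated varies greatly. Although every function in the model is smooth, it can be governed by the dimension of a Cantor set.

Call a combination of a population and a disease a *cell*, and label the cells $k=0,\dots,K$. With $H$ the logistic distribution function and $X_k$ the dietary components, model (3) of Ma et al. (2017) is
$$\mathrm{pr}(Y_k=1\mid X_k)=H\{\beta_{0k}+\beta_{1k}\,m(X_k^{\rm T}\alpha)\},\tag{1}$$
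where $\alpha$ and the unknown function $m$ are common to the cells. The ratios $b_k=\beta_{1k}/\beta_{10}$ compare the cells. For example, Ma et al. estimate that among men the effect of diet on colorectal cancer is $0.39$ times its effect on lung cancer.

Such a comparison presumes that the effects are proportional on the logit scale, and nutritional science does not single out that scale. Suppose only that they are proportional on *some* scale, so that
$$\mathrm{pr}(Y_k=1\mid X_k)=F\{a_k+b_k\,m(X_k^{\rm T}\alpha)\},\qquad (a_0,b_0)=(0,1),\tag{2}$$
with $F$ unknown. *How well can $b=(b_1,\dots,b_K)$ be estimated now?*

We treat increasing risk curves with $q\ge3$ derivatives, in the case that the curve of cell $0$ crosses all the others. The maps $t\mapsto a_k+b_kt$ are then contractions of an interval. If their images are disjoint, the minimax rate is
$$n^{-(q-1)/(2q+1-d)},\qquad\text{where }\ b_1^d+\dots+b_K^d=1 .\tag{3}$$
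The exponent thus depends on the very parameters being estimated. If $b_1+\dots+b_K>1$, the images must overlap, and for almost all coefficients the rate is $n^{-1/2}$, as it is with a known link.

Section 2 sets out the model and related work. Section 3 gives an estimator and shows that its rate is optimal. Section 4 evaluates the rate, and Section 5 discusses the scope of the results. Conditions and proofs are in the Appendix.

## 2 Shared Score Model with Unknown Link

### 2.1 Model and Earlier Work

We observe $n$ independent copies of $(X_k,Y_k)_{k=0}^K$, with $K\ge1$ fixed. This covers independent populations, and also several diseases recorded on the same people. Let $U(x)$ be the index $x^{\rm T}\alpha$, rescaled to have range $I=[0,1]$ and oriented so that risk increases. Affine changes in $m$ and in the argument of $F$ do not affect $b$, so we take $m(0)=0$ and $m(1)=1$. Model (2) becomes
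$$\mathrm{pr}(Y_k=1\mid X_k)=p_k\{U(X_k)\},\qquad p_k=F\circ g_k\circ m,\qquad g_k(t)=a_k+b_kt .$$
Write $\theta=(a_k,b_k)_{k=1}^K$. Throughout, we assume
$$a_k>0,\qquad b_k>0,\qquad a_k+b_k<1\qquad(k=1,\dots,K).\tag{4}$$
Thus each $p_k$ increases, starts above $p_0$ and ends below it. The triple $P=(\theta,F,m)$ lies in a class $\mathcal C$, defined in Appendix A.2, in which a constant $L$ bounds the derivatives and the margins in (4).

**Remark 1** The curves $p_k$ and $p_0$ cross at $u_k=m^{-1}(x_k)$, where $x_k=a_k/(1-b_k)$ is the fixed point of $g_k$. There $b_k=p_k'(u_k)/p_0'(u_k)$, so $b$ is identified, and Lemma 2 shows that all of $P$ is. This formula suggests the rate $n^{-(q-1)/(2q+1)}$ for a derivative at a point (Stone, 1980). Our estimator is faster by a power of $n$ unless all the crossing points coincide.

Whether curves can be transformed to a common shape was studied in psychometrics by Levine (1971, 1976), which is the closest earlier work that we know. He associates a group with the curves and, when it is nonabelian, reduces the problem to that of making curves parallel. Our Lemma 4 is a quantitative relative of that reduction. Those papers concern existence, uniqueness and construction, not rates. Identification by iterating toward a fixed point goes back to Koenigs (1884), and is used in instrumental variable models by D'Haultfœuille and Février (2015) and Torgovitsky (2015).

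Horowitz (2001) and Horowitz and Mammen (2007) estimate additive models with an unknown link, the latter at the optimal one-dimensional rate. Their recovery of the link uses at least two continuously distributed components, whereas (2) has one. We know of no earlier minimax result for $b$ in (2).

### 2.2 A Modulus of Continuity

Replacing $m$ by $(\mathrm{id}+v)\circ m$ and $F$ by $F\circ(\mathrm{id}+v)^{-1}$ leaves $p_0$ unchanged. Suppose that we also add $\delta_k(t)=c_k+e_kt$ to $g_k$. To first order, $p_k$ then changes in proportion to
$$r_k=v\circ g_k-b_kv-\delta_k .\tag{5}$$
Let $\mathcal T$ be the space of pairs $(v,\delta)$ with $v\in C^q(I)$, $v(0)=v(1)=0$, and $\delta_1,\dots,\delta_K$ affine. Write $|\cdot|$ for the maximum norm of a vector, and $\|r\|_p=\max_k\|r_k\|_{L^p(I)}$. Define
$$\omega_\theta(\epsilon)=\sup\{|e|:(v,\delta)\in\mathcal T,\ \|v\|_{C^q}\le1,\ \|r\|_2\le\epsilon\},\qquad \rho_n(\theta)=\omega_\theta(n^{-1/2}).$$
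Neither $F$ nor $m$ appears in this definition. Taking $v=0$ shows that $\omega_\theta(\epsilon)\ge\epsilon$. By homogeneity,
$$|e|\le\omega_\theta(\epsilon)\,(\|v\|_{C^q}+\|r\|_2/\epsilon)\qquad\text{for all }(v,\delta)\in\mathcal T.\tag{6}$$

## 3 Estimating Procedure

The estimator corrects a pilot fit by a weighted average of residuals. The use of a modulus and of minimax linear weights follows Donoho and Liu (1991) and Donoho (1994). Hirshberg and Wager (2021) use such weights to correct a pilot fit.

Split the sample in half. Divide $I$ into $\lceil n^{1/2}/\log n\rceil$ equal bins, and assign observations to bins by the estimated index $\widehat U$ of Condition (C3).

**Step 1.** In the first half, form for each cell the step function of bin averages of $Y_k$. Project it in $L^2(I)$ onto piecewise polynomials of degree less than $q$ on $\lceil(n/\log n)^{1/(2q+1)}\rceil$ equal intervals, obtaining $\check p_k$. From a fixed countable subset of $\mathcal C$ whose risk curves are dense in the supremum norm, choose $\widehat P=(\widehat\theta,\widehat F,\widehat m)$ to minimize $\max_k\|\widehat p_k-\check p_k\|_\infty$ to within $1/n$.

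**Step 2.** Let $\widehat r$ denote (5) with $\widehat\theta$ in place of $\theta$. For $W\in L^2(I)^K$, put $\langle W,r\rangle=\sum_k\int W_kr_k$ and $\|W\|=\sum_k\|W_k\|_2$. Fix $j$, and let $B(W)\in[0,\infty]$ be the smallest constant such that
$$|e_j+\langle W,\widehat r\rangle|\le B(W)\,(\|v\|_{C^q}+n^{1/4}\|v'\|_\infty)\qquad\text{for all }(v,\delta)\in\mathcal T .$$
Choose $W$ to minimize $B(W)+n^{-1/2}\|W\|$ to within $n^{-1/2}$.

**Step 3.** In the second half, let $R_k$ be the step function of bin averages of $Y_k-\widehat p_k\{\widehat U(X_k)\}$. For $f=(f_0,\dots,f_K)$, define
$$(Sf)_k=\frac{f_0\circ\widehat m^{-1}\circ\widehat g_k-f_k\circ\widehat m^{-1}}{\widehat F'\circ\widehat g_k},\qquad k=1,\dots,K.$$
The estimator of $b_j$ is $\widetilde b_j=\widehat b_j-\langle W,SR\rangle$.

The procedure uses $q$ and $L$, but no knowledge of how the ranges of $p_1,\dots,p_K$ overlap. For fixed $\theta^0$, let $\mathcal C_n(\theta^0)$ be the set of $P\in\mathcal C$ with $|\theta-\theta^0|\le n^{-1/4}$. The next two theorems show that $\rho_n(\theta^0)$ is the minimax rate over this neighborhood.

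**Theorem 1** *Under (C1)–(C3), for every $\theta^0\in\Theta$, $|\widetilde b-b|=O_p\{\rho_n(\theta^0)\}$ uniformly over $\mathcal C_n(\theta^0)$. The dependence between cells may be arbitrary.*

**Theorem 2** *Assume (C1), (C2) and (C4), and let $(\theta^0,F,m)$ be interior to $\mathcal C$. There is $c>0$ such that, even if the index is known,*
$$\liminf_{n\to\infty}\ \inf_{\check b}\ \sup_{P\in\mathcal C_n(\theta^0)}\mathrm{pr}_P\{|\check b-b|\ge c\rho_n(\theta^0)\}\ge1/4,$$
*where the infimum is over all estimators.*

## 4 Rates of Convergence

For a word $w=k_1\cdots k_\ell$ in the letters $1,\dots,K$, write $g_w=g_{k_1}\circ\cdots\circ g_{k_\ell}$ and $b_w=b_{k_1}\cdots b_{k_\ell}$. The empty word gives the identity.

There is a unique nonempty compact set $\Lambda\subset I$ with $\Lambda=\bigcup_{k=1}^Kg_k(\Lambda)$. Let $d\in[0,1]$ be its Hausdorff dimension, which is positive unless all the $x_k$ coincide. If $g_1(I),\dots,g_K(I)$ are disjoint, then $d$ solves $\sum_{k=1}^Kb_k^d=1$ (Hutchinson, 1981).

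### 4.1 Root-$n$ Estimation

Put $\kappa=1/(8L^2)$. We say that $\theta$ has a *near coincidence* if $x_1,\dots,x_K$ are not all equal and there are words $w,w'$ with
$$0<\|g_{w'}^{-1}\circ g_w-\mathrm{id}\|_\infty<\kappa.\tag{7}$$
This is an open condition on $\theta$.

**Theorem 3** *Assume (C1)–(C3).*

*(a) If $\theta$ has a near coincidence, then $\rho_n(\theta)\asymp n^{-1/2}$. Moreover, uniformly over $\mathcal C_n(\theta)$,*
$$\|\widehat m-m\|_\infty+\|\widehat F-F\|_\infty=O_p\{(\log n/n)^{q/(2q+1)}\}.$$

*(b) If $\sum_{k=1}^Kb_k>1$ and distinct words give distinct maps, then $\theta$ has a near coincidence. Hence (a) applies on a relatively open subset of $\{\theta\in\Theta:\sum_{k=1}^Kb_k>1\}$ of full Lebesgue measure.*

When the $x_k$ are not all equal, a near coincidence also occurs whenever the weak separation property of Lau and Ngai (1999) and Zerner (1996) fails. The division of cases in our proofs parallels the dichotomy of Fraser et al. (2015) for the Assouad dimension.

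### 4.2 Rates Determined by the Dimension

**Theorem 4** *For every $\theta\in\Theta$, $\rho_n(\theta)=O\{n^{-(q-1)/(2q+1-d)}\}$.*

**Theorem 5** *Suppose that $\theta\in\Theta$ and that the ranges of $p_1,\dots,p_K$, equivalently the intervals $g_1(I),\dots,g_K(I)$, are pairwise disjoint. Then*
$$\rho_n(\theta)\asymp n^{-(q-1)/(2q+1-d)},\qquad \sum_{k=1}^Kb_k^d=1 .$$
*Under the conditions of Theorem 2, its lower bound also holds at this rate for each fixed nonzero linear combination of $b_1,\dots,b_K$, and for $m$ in the $L^2$ norm.*

The exponent has a simple informal explanation. At resolution $h$, the risk curves contain about $h^{-d}$ small copies of the whole configuration. Each copy yields an estimate of $b$ with bias of order $h^{q-1}$ and variance of order $(nh^3)^{-1}$. Averaging the copies and optimizing $h$ gives (3).

Whenever $\sum_{k=1}^Kb_k<1$, Theorem 5 applies on a nonempty open set of intercepts, for $L$ large enough. The threshold $1$ in Theorem 3(b) therefore cannot be lowered.

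**Remark 2** Theorem 5 also bears on the logistic analysis. Start from a logistic model with disjoint ranges, and use the alternatives in Appendix A.4 with $\lambda\to0$ and $\lambda n^{1/2}\rho_n\to\infty$. They approach the logistic model in total variation, so no test distinguishes them from it asymptotically. Yet they move $b$ by much more than $n^{-1/2}$. Under them, an interval of length $O_p(n^{-1/2})$ around an estimator that is root-$n$ consistent in the logistic model has coverage tending to zero.

## 5 Discussion

As an illustration, take the slopes of Ma et al. (2017, Table 5), with lung cancer in men as cell $0$, and let $q=4$. The two colorectal cells have $b=(0.39,0.28)$. If their ranges were disjoint and satisfied (4), we would have $d\approx0.63$ and a rate of about $n^{-0.358}$, against $n^{-1/3}$ for either cell alone. Adding lung cancer in women, with ratio $0.91$, takes the sum above one. All three ratios would then be root-$n$ estimable, provided that (4) still held and distinct words gave distinct maps. The intercepts are not reported, so this is not a finding about those data.

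Our lower bounds are for model (2), which has no adjustment covariates. Such covariates can carry further information about the link. If they are discrete, the upper bounds still apply within any stratum that satisfies our conditions. We have not addressed efficient computation of Step 1.

Theorems 1 and 2 characterize the rate at every configuration satisfying (4), but we have not evaluated it everywhere. When the ranges overlap and there is no near coincidence, our only explicit result is the upper bound of Theorem 4.

## Appendix

### A.1 Definitions

Norms and inner products are on $I$ unless indicated, and $\|f\|_{C^q}=\max_{0\le i\le q}\|f^{(i)}\|_\infty$. Positive constants $c,C$ may change from line to line. They depend on $q$, $K$, $L$ and the bounds in (C2), and from Section A.4 on also on the fixed parameter under study. For $0<\eta\le1$, write $\bar\eta=\eta\log(2/\eta)$.

Taylor expansion on intervals of length $h\le1$, together with the equivalence of norms on polynomials of degree less than $q$, gives
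$$\|f'\|_\infty\le C\{h^{-1-1/p}\|f\|_p+h^{q-1}\|f^{(q)}\|_\infty\},\qquad p\in\{2,\infty\}.\tag{A.1}$$

### A.2 Regularity Conditions

**(C1)** The integer $q\ge3$ and the constant $L\ge3$ are fixed. The set $\Theta$ consists of all $\theta$ with $\min(a_k,b_k,1-a_k-b_k)\ge1/L$ for $k\ge1$. The true triple lies in the class $\mathcal C$ of all $(\theta,F,m)$ with $\theta\in\Theta$, $F,m\in C^q(I)$, $m(0)=0$, $m(1)=1$ and
$$\|F\|_{C^q},\|m\|_{C^q}\le L,\qquad F',m'\ge1/L,\qquad 1/L\le F\le1-1/L.$$

**(C2)** The covariate distribution is fixed. Each $U(X_k)$ takes values in $I$ and has a density bounded above and away from zero on $I$.

**(C3)** There is an $I$-valued estimator $\widehat U$, independent of the $n$ observations, with $\sup_x|\widehat U(x)-U(x)|=O_p(n^{-1/2})$ uniformly over $\mathcal C$. The supremum is over the supports of the covariates.

**(C4)** Given $(X_0,\dots,X_K)$, the $Y_k$ are independent with means $p_k\{U(X_k)\}$.

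A triple is *interior* if all the inequalities defining $\Theta$ and $\mathcal C$ are strict. Any $C^q$ triple satisfying (4), with $F',m'>0$ and $0<F<1$, is interior for large $L$.

Condition (C3) is trivial for a prespecified index. Otherwise it asks for a root-$n$ estimate of the index and its range from a reserved part of the sample. Cell $0$ alone follows a monotone single-index model, and Ichimura (1993) and Balabdaoui et al. (2019) give conditions for root-$n$ estimation of the direction in such models. Condition (C4) is used only for lower bounds.

### A.3 Proof of Theorem 1

We begin with two lemmas.

**Lemma 1** *Let $\theta\in\Theta$, $v(0)=v(1)=0$ and $\|v''\|_\infty\le C$. Suppose that $\|v'\circ g_k-v'-\gamma\|_\infty\le C\eta$ for some $k\ge1$, a constant $\gamma$ and $\eta\in(0,1]$. Then $|\gamma|\le C\eta$ and $\|v'\|_\infty\le C\bar\eta$.*

*Proof of Lemma 1:* Evaluating at $x_k$ bounds $\gamma$. Hence the $\ell$-fold iterate satisfies $|v'(g_k^\ell t)-v'(t)|\le C\ell\eta$. Also $|v'(g_k^\ell t)-v'(x_k)|\le Cb_k^\ell$, which is at most $C\eta$ for some $\ell\le C\log(2/\eta)$. Thus $v'$ is within $C\bar\eta$ of a constant, and $\int v'=0$. ∎

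**Lemma 2** *Let $P,\widehat P\in\mathcal C$ satisfy $\max_k\|p_k-\widehat p_k\|_\infty\le\epsilon$, where $0<\epsilon\le1$. Put $\eta=\epsilon^{1-1/q}$, $v=m\circ\widehat m^{-1}-\mathrm{id}$ and $\delta_k=g_k-\widehat g_k$. Then $(v,\delta)\in\mathcal T$ and*
$$\|v\|_{C^q}\le C,\qquad |\theta-\widehat\theta|+\|v'\|_\infty\le C\bar\eta,\qquad \|\widehat r-S(p-\widehat p)\|_\infty\le C\bar\eta^2 .$$

*Proof of Lemma 2:* Let $\psi=\mathrm{id}+v$. By (C1), $\|\psi\|_{C^q}\le C$ and $\psi'\ge L^{-2}$. Put $D_k=(p_k-\widehat p_k)\circ\widehat m^{-1}$ and
$$z_k=\psi\circ\widehat g_k-g_k\circ\psi=v\circ\widehat g_k-b_kv-\delta_k=\widehat r_k-e_kv.\tag{A.2}$$
Direct substitution gives
$$F\circ\psi\circ\widehat g_k-F\circ g_k\circ\psi=D_0\circ\widehat g_k-D_k.\tag{A.3}$$
Hence $\|z_k\|_\infty\le2L\epsilon$, and (A.1) with $h=\epsilon^{1/q}$ gives $\|z_k'\|_\infty\le C\eta$. Now
$$z_k'=\widehat b_k(v'\circ\widehat g_k-v')-e_k\psi' .$$
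At the fixed point of $\widehat g_k$ this yields $|e_k|\le C\eta$. Lemma 1, applied at $\widehat\theta$ with $\gamma=0$, then gives $\|v\|_\infty\le\|v'\|_\infty\le C\bar\eta$. By (A.2), $\|\delta_k\|_\infty\le C\bar\eta$.

Since $D_0=F\circ\psi-\widehat F$, (A.1) also gives $\|(F'\circ\psi)\psi'-\widehat F'\|_\infty\le C\eta$. Thus $F'\circ\psi=\widehat F'+O(\bar\eta)$, and the left side of (A.3) equals $(\widehat F'\circ\widehat g_k)z_k+O(\epsilon\bar\eta)$. Divide by $\widehat F'\circ\widehat g_k$ and use $z_k=\widehat r_k+O(\bar\eta^2)$. ∎

All stochastic bounds below are uniform over $\mathcal C_n(\theta^0)$.

*The bins.* Let $\Delta\asymp n^{-1/2}\log n$ be the bin width. With probability tending to one, $\sup|\widehat U-U|<\Delta/4$. An observation whose true index is in the middle half of a bin is then assigned to that bin. By (C2) and Chernoff's bound, with probability tending to one every bin contains at least $cn\Delta$ observations from each cell in each half. We work on these events.

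Let $N_k$ be the step function of bin averages of $Y_k-p_k\{U(X_k)\}$ in either half. Condition on $\widehat U$ and the covariates of cell $k$. For $\xi\in L^2(I)$, the variable $\langle\xi,N_k\rangle$ is a weighted sum of independent, centered variables bounded by one. By the Cauchy–Schwarz inequality within bins, the squared weights sum to at most $C\|\xi\|_2^2/n$. Hoeffding's inequality gives, conditionally,
$$\mathrm{pr}(|\langle\xi,N_k\rangle|>y\,n^{-1/2}\|\xi\|_2)\le2\exp(-cy^2).\tag{A.4}$$
We use this one cell at a time, so dependence between cells is immaterial.

*The pilot.* Put $h_n=(\log n/n)^{1/(2q+1)}$ and $\epsilon_n=h_n^q$. The bin averages of $Y_k$ equal $p_k+N_k+O(\Delta)$. The projection in Step 1 is bounded in supremum norm, and it changes $p_k$ by $O(h_n^q)$.

In the piecewise Legendre basis, the projection of $N_k$ is bounded by a constant times the largest of $O(1/h_n)$ quantities $|\langle\xi,N_k\rangle|$, each with $\|\xi\|_2\le Ch_n^{-1/2}$. By (A.4), $\|\check p_k-p_k\|_\infty=O_p(\epsilon_n)$, and therefore $\|\widehat p_k-p_k\|_\infty=O_p(\epsilon_n)$.

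Since $q\ge3$, we have $(q-1)/(2q+1)>1/4$. The pair $(v,\delta)$ of Lemma 2 thus satisfies
$$|\theta-\widehat\theta|+\|v'\|_\infty=o_p(n^{-1/4}),\qquad \|\widehat r-S(p-\widehat p)\|_\infty=o_p(n^{-1/2}).\tag{A.5}$$

*The weights.* Write $\rho_n=\rho_n(\theta^0)$, and let $r^0$ denote (5) at $\theta^0$. With probability tending to one, $|\widehat\theta-\theta^0|\le2n^{-1/4}$. Then every pair in $\mathcal T$ satisfies
$$\|r^0-\widehat r\|_\infty\le Cn^{-1/4}\|v'\|_\infty,\tag{A.6}$$
and so, by (6),
$$|e_j|\le C\rho_n(\|v\|_{C^q}+n^{1/4}\|v'\|_\infty+n^{1/2}\|\widehat r\|_2).$$
By the Hahn–Banach theorem, the linear functional $(v,\widehat r)\mapsto e_j$ extends to $C^q(I)\times L^2(I)^K$ with the same bound. Its restriction to the second factor has the form $-\langle W^*,\cdot\rangle$, with $\|W^*\|\le Cn^{1/2}\rho_n$. Its value at $(v,0)$ is $e_j+\langle W^*,\widehat r\rangle$, so $B(W^*)\le C\rho_n$. As $\rho_n\ge n^{-1/2}$, the weights of Step 2 obey
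$$B(W)+n^{-1/2}\|W\|\le C\rho_n.\tag{A.7}$$

*The error.* For the pair of Lemma 2, $e_j=b_j-\widehat b_j$. Hence
$$b_j-\widetilde b_j=\{e_j+\langle W,\widehat r\rangle\}+\langle W,S(p-\widehat p)-\widehat r\rangle+\langle W,S(R-p+\widehat p)\rangle .$$
The first two terms are $O_p(\rho_n)$ by (A.5) and (A.7). For the third, (C3) and (A.1) give
$$\|R_k-p_k+\widehat p_k-N_k\|_\infty\le C\sup|\widehat U-U|+\Delta\|(p_k-\widehat p_k)'\|_\infty=O_p(n^{-1/2}),$$
which contributes $O_p(\rho_n)$ by (A.7).

Finally, a change of variables gives $\langle W,SN\rangle=\sum_{k=0}^K\langle\xi_k,N_k\rangle$. Here $\|\xi_k\|_2\le C\|W\|$, and the $\xi_k$ do not depend on the second half of the sample. By (A.4) and (A.7), this sum is also $O_p(\rho_n)$. ∎

### A.4 Proof of Theorem 2

**Lemma 3** *Let $\theta\in\Theta$ and $(v,\delta)\in\mathcal T$, with $\|v\|_{C^q}\le1$ and $\|r\|_2\le\epsilon\le1$. With $\eta=\epsilon^{2(q-1)/(2q+1)}$, we have $|e|\le C\eta$ and $\|v\|_\infty+\max_k\|\delta_k\|_\infty\le C\bar\eta$.*

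*Proof of Lemma 3:* Since $\|r_k^{(q)}\|_\infty\le2$, (A.1) with $h=\epsilon^{2/(2q+1)}$ gives $\|r_k'\|_\infty\le C\eta$. Apply Lemma 1 to $r_k'/b_k=v'\circ g_k-v'-e_k/b_k$. Then bound the affine function $\delta_k$ using (5). ∎

Let $g_k$ correspond to $\theta^0$. Take any pair as in Lemma 3 with $\epsilon=n^{-1/2}$, so that $\bar\eta=o(n^{-1/4})$. For $\lambda>0$, put $\psi=\mathrm{id}+\lambda v$ and define an alternative $P^*$ by
$$m^*=\psi\circ m,\qquad F^*=F\circ\psi^{-1},\qquad g_k^*=g_k+\lambda\delta_k\quad(k\ge1).$$
By the chain rule, the suprema and infima restricted in (C1) change by $O(\lambda)$. Hence $P^*\in\mathcal C_n(\theta^0)$ for all small $\lambda$ and large $n$.

We have $p_0^*=p_0$ and, for $k\ge1$,
$$g_k^*\circ\psi-\psi\circ g_k=-\lambda r_k+\lambda^2e_kv.$$
Now $p_k^*=F^*\circ g_k^*\circ\psi\circ m$ and $p_k=F^*\circ\psi\circ g_k\circ m$, and $\|e_kv\|_\infty=o(n^{-1/2})$. Therefore $\|p_k^*-p_k\|_2\le C\lambda n^{-1/2}$.

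By (C1), (C2) and (C4), the Kullback–Leibler divergence between the two laws of the sample is at most $Cn\sum_k\|p_k^*-p_k\|_2^2\le C\lambda^2$. Their total variation distance is thus at most $C\lambda$, while $b^*-b^0=\lambda e$.

Choose the pair so that $|e|\ge\rho_n/2$, and fix $\lambda$ so that the distance is at most $1/2$. No estimate is at distance less than $\lambda\rho_n/4$ from both $b^0$ and $b^*$. Under one of the two laws, the error is therefore at least $\lambda\rho_n/4$ with probability at least $1/4$. ∎

### A.5 Proof of Theorem 3

**Lemma 4** *If $\theta$ has a near coincidence, then $|e|\le C\|r\|_2$ and $\|v\|_\infty\le C\|r\|_\infty$ for all $(v,\delta)\in\mathcal T$.*

*Proof of Lemma 4:* We first construct a short translation. Let $\sigma=g_{w'}^{-1}\circ g_w$ satisfy (7). If $\sigma$ commutes with $g_l$, it fixes $x_l$. An affine map other than the identity cannot fix two points. So for some $l$ the commutator
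$$\gamma=g_l^{-1}\circ\sigma^{-1}\circ g_l\circ\sigma$$
is not the identity. Its slope is one, so $\gamma(t)=t+\tau$ with $\tau\ne0$.

Let $A=[1/(4L),1-1/(4L)]$ and $t\in A$. Then $\sigma(t)\in I$, and $y=g_l\{\sigma(t)\}$ lies in $[1/L,1-1/L]\subset\sigma(I)$. Thus $\sigma^{-1}(y)\in I$ and $|\sigma^{-1}(y)-g_l(t)|<2\kappa$. It follows that $|\tau|<2\kappa L=1/(4L)$ and $\gamma(t)\in I$.

Now expand $\gamma$ as a product of the maps $g_k^{\pm1}$. Every partial product maps $A$ into $I$. Indeed, $g_w(t)=g_{w'}\{\sigma(t)\}$, so each intermediate point in the evaluation of $\sigma(t)$ is the image of $t$ or of $\sigma(t)$ under a word. The same argument applies to $\sigma^{-1}(y)$.

For a product $\pi$ of maps $g_k^{\pm1}$, let $b_\pi$ be its slope. Let $\delta_\pi$ be its derivative at $\lambda=0$ when each $g_k$ is replaced by $g_k+\lambda\delta_k$, and put $r_\pi=v\circ\pi-b_\pi v-\delta_\pi$. The chain rule gives
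$$r_{\pi\circ\pi'}=r_\pi\circ\pi'+b_\pi r_{\pi'},\qquad r_{g_k^{-1}}=-b_k^{-1}r_k\circ g_k^{-1}.$$
A commutator has slope one for every $\lambda$, so $\delta_\gamma$ is a constant, say $\dot\tau$. Induction along the product gives, for $p\in\{2,\infty\}$,
$$\|v(\cdot+\tau)-v-\dot\tau\|_{L^p(A)}\le C\|r\|_p.\tag{A.8}$$
Subtract (5) at $t$ from (5) at $t+\tau$, with $k=j$. Together with (A.8), this gives
$$\|v(\cdot+b_j\tau)-v-b_j\dot\tau-e_j\tau\|_{L^2\{g_j(A)\}}\le C\|r\|_2.\tag{A.9}$$

The interval of radius $|\tau|$ around $y_j=g_j(1/2)$ lies in $g_j(A)\subset A$. Writing both sides in terms of an antiderivative of $v$ shows that
$$\int_{y_j}^{y_j+b_j\tau}\{v(t+\tau)-v(t)\}\,dt=\int_{y_j}^{y_j+\tau}\{v(t+b_j\tau)-v(t)\}\,dt .$$
By (A.8) and (A.9), $b_j\tau\dot\tau=\tau(b_j\dot\tau+e_j\tau)+O(\|r\|_2)$. Hence $|e_j|\tau^2\le C\|r\|_2$, which is the first claim.

For the second claim, let $\epsilon=\|r\|_\infty$ and $\bar v(t)=v(t)-\dot\tau t/\tau$. By (A.8), $|\bar v(t+\tau)-\bar v(t)|\le C\epsilon$ on $A$. By the first claim, $\bar v\circ g_1-b_1\bar v$ is within $C\epsilon$ of a constant on $I$.

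Any point of $A$ can be moved into $g_1(A)$ by at most $1/|\tau|$ steps of $\pm\tau$, without leaving $A$. Writing $\operatorname{osc}$ for supremum minus infimum, we obtain
$$\operatorname{osc}_A\bar v\le\operatorname{osc}_{g_1(A)}\bar v+C\epsilon\le b_1\operatorname{osc}_A\bar v+C\epsilon .$$
Thus $\operatorname{osc}_A\bar v\le C\epsilon$. Since $g_1(I)\subset A$, also $\operatorname{osc}_I\bar v\le C\epsilon$. The conditions $v(0)=v(1)=0$ now give $|\dot\tau/\tau|\le C\epsilon$ and $\|v\|_\infty\le C\epsilon$. ∎

**Lemma 5** *Suppose that no pair of words satisfies (7). For $0<x\le1$, let $\mathcal G(x)$ be the set of distinct maps $g_w$ with $x/2<b_w\le x$. Each $t\in I$ belongs to $g(I)$ for at most $C$ maps $g\in\mathcal G(x)$. For $y>0$, there are at most $C/y$ distinct maps $g_w$ with $b_w\ge y$.*

*Proof of Lemma 5:* Distinct maps in $\mathcal G(x)$ differ by at least $\kappa x/2$ at $0$ or at $1$. If $t\in g(I)$, the point $(g(0),g(1))$ lies in a square of side $2x$ centered at $(t,t)$. This proves the first claim. Integrating over $t$ gives $\#\mathcal G(x)\le C/x$, and summing over dyadic $x$ gives the second. ∎

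*Part (a).* Lemma 4 gives $\epsilon\le\omega_\theta(\epsilon)\le C\epsilon$. For the pair of Lemma 2, (A.5) and (A.6) show that the residual (5) at the center of the neighborhood is $O_p(\epsilon_n)$ in supremum norm. By Lemma 4, $\|\widehat m-m\|_\infty=\|v\|_\infty=O_p(\epsilon_n)$. Finally, $\|\widehat F-F\|_\infty\le\|D_0\|_\infty+L\|v\|_\infty=O_p(\epsilon_n)$.

*Part (b).* Here $K\ge2$ and $g_1\circ g_2\ne g_2\circ g_1$, so $x_1\ne x_2$. For $0<h<1$, let $\mathcal W_h$ be the set of words with $b_w\le h$ whose proper prefixes all have slope greater than $h$. Every infinite sequence of letters has exactly one prefix in $\mathcal W_h$, and $b_w>h/L$ on $\mathcal W_h$.

Let $s>1$ solve $\sum_{k=1}^Kb_k^s=1$. Drawing letters independently with probabilities $b_k^s$ shows that $\sum_{w\in\mathcal W_h}b_w^s=1$, so $\#\mathcal W_h\ge h^{-s}$. If (7) never held, Lemma 5 would give $h^{-s}\le C/h$ for all $h<1$, which is false.

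For distinct words, $g_w=g_{w'}$ is a system of polynomial equations in $\theta\in\mathbb R^{2K}$. It fails whenever (4) holds and the intervals $g_k(I)$, $k\ge1$, are disjoint, so its solution set is Lebesgue null. There are countably many pairs of words, and the last assertion follows. ∎

### A.6 Proof of Theorem 4

If all the $x_k$ coincide, then $\Lambda$ is a point, $d=0$, and Lemma 3 gives the bound. If there is a near coincidence, Theorem 3 gives a stronger one. We may therefore assume the hypothesis of Lemma 5. Fix $j$, and let $\|v\|_{C^q}\le1$ and $\|r\|_2\le\epsilon<1$.

*Writing $e_j$ as a contrast of $v$.* For bounded $f$ on $I$, let $T_wf=b_w^{-2}f\circ g_w^{-1}$ on $g_w(I)$, and zero elsewhere. Then $T_w=T_{k_1}\cdots T_{k_\ell}$ and $\langle v,T_wf\rangle=b_w^{-1}\langle v\circ g_w,f\rangle$.

Let $Z_i$ be the space of bounded functions orthogonal to polynomials of degree less than $i$. Each $T_k$ preserves $Z_i$, and $\langle t^i,T_kf\rangle=b_k^{i-1}\langle t^i,f\rangle$ for $f\in Z_i$. By (5),
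$$\langle v,T_kf\rangle-\langle v,f\rangle=b_k^{-1}\langle r_k,f\rangle\qquad(f\in Z_2).\tag{A.10}$$

Let $\chi(t)=12t-6$, so that $\chi\in Z_1$ and $\langle t,\chi\rangle=1$. Then $f_2=b_j(T_j\chi-\chi)$ lies in $Z_2$, and $e_j=\langle v,f_2\rangle-\langle r_j,\chi\rangle$. For $i=2,\dots,q-1$, set
$$f_{i+1}=(T_1f_i-b_1^{i-1}f_i)/(1-b_1^{i-1})\in Z_{i+1}.$$
By (A.10), $\langle v,f_{i+1}\rangle=\langle v,f_i\rangle+O(\epsilon)$. Thus $f=f_q\in Z_q$ is a fixed bounded function with
$$e_j=\langle v,f\rangle+O(\epsilon).\tag{A.11}$$

*Moving the contrast to scale $h$.* Let $0<h<1$. From $\mathcal W_h$ keep one word for each distinct map, obtaining a set $\mathcal W$ of $M$ words. Since $\Lambda=\bigcup_{w\in\mathcal W}g_w(\Lambda)$, for every $\ell$ the set $\Lambda$ is covered by $M^\ell$ intervals of length at most $h^\ell$. Hence
$$M\ge h^{-d}.\tag{A.12}$$
For $w\in\mathcal W$, Taylor's theorem and $f\in Z_q$ give $|\langle v,T_wf\rangle|\le Ch^{q-1}$. Telescoping (A.10) gives
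$$\langle v,T_wf\rangle-\langle v,f\rangle=\sum_{i=1}^{\ell}b_{k_i}^{-1}\langle r_{k_i},T_{k_{i+1}\cdots k_\ell}f\rangle .$$

For $x\in\{1,1/2,1/4,\dots\}$, let $\nu_x(t)$ count the factorizations $w=w'w''$ of words $w\in\mathcal W$ with $g_{w''}\in\mathcal G(x)$ and $t\in g_{w''}(I)$. It vanishes unless $x>h/L$. Averaging over $\mathcal W$ and applying the Cauchy–Schwarz inequality, we get
$$|\langle v,f\rangle|\le Ch^{q-1}+\frac{C\epsilon}{M}\sum_{x>h/L}x^{-2}\|\nu_x\|_2.\tag{A.13}$$

Each word has a bounded number of suffixes with slope in $(x/2,x]$, so $\|\nu_x\|_1\le CMx$.

The pair of maps $(g_{w'},g_{w''})$ determines the factorization. It determines $g_w$, and hence $w\in\mathcal W$, and the slope of $g_{w''}$ then determines where $w$ is cut. For given $t$, Lemma 5 leaves at most $C$ choices for $g_{w''}$. Since $b_{w'}>h/(Lx)$, it leaves at most $Cx/h$ choices for $g_{w'}$. Thus $\|\nu_x\|_\infty\le Cx/h$, and $\|\nu_x\|_2\le Cx(M/h)^{1/2}$.

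Substituting this in (A.13), and using (A.11) and (A.12), yields
$$|e_j|\le C\{h^{q-1}+\epsilon\,h^{(d-3)/2}\}.$$
The choice $h=\epsilon^{2/(2q+1-d)}$ gives $\omega_\theta(\epsilon)\le C\epsilon^{2(q-1)/(2q+1-d)}$. Take $\epsilon=n^{-1/2}$. ∎

### A.7 Proof of Theorem 5

The upper bound is Theorem 4. For the lower bound we use a truncated series of Takagi type; compare Hata and Yamaguti (1984).

Fix any nonzero $e\in\mathbb R^K$, and let $\delta_k(t)=e_kt$. The sets $g_k(I)$, $k\ge1$, are disjoint closed subintervals of $(0,1)$. There is therefore a function $\phi\in C^\infty(\mathbb R)$, supported in $(0,1)$, with $\phi\circ g_k=\delta_k$ on $I$ for each $k\ge1$. For $0<h<1$, define
$$v=\sum_{w:\,b_w>h}b_w\,\phi\circ g_w^{-1},$$
where the sum includes the empty word. Then $v(0)=v(1)=0$.

Two intervals $g_w(I)$ meet only if one word is a prefix of the other. At any point, the nonzero terms thus have geometrically decreasing slopes, and so $\|v\|_{C^q}\le Ch^{1-q}$.

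On $g_k(I)$, only the empty word and the words beginning with $k$ contribute. Consequently
$$v\circ g_k=\delta_k+b_k\sum_{w:\,b_kb_w>h}b_w\,\phi\circ g_w^{-1},\qquad r_k=-b_k\sum_{w:\,h<b_w\le h/b_k}b_w\,\phi\circ g_w^{-1}.$$
An infinite sequence of letters has a bounded number of prefixes with $h<b_w\le Lh$. So a bounded number of terms of $r_k$ are nonzero at any point. Moreover, drawing letters independently with probabilities $b_k^d$ shows that $\sum_{h<b_w\le Lh}b_w^d\le C$. Hence
$$\|r_k\|_2^2\le C\sum_{h<b_w\le Lh}b_w^3\le Ch^{3-d}.$$

Take $h=n^{-1/(2q+1-d)}$, and multiply $(v,\delta)$ by $ch^{q-1}$ with $c$ small. The new pair has $\|v\|_{C^q}\le1$ and $\|r\|_2\le n^{-1/2}$, and its slope perturbation is $cn^{-(q-1)/(2q+1-d)}e$. This proves the lower bound on $\rho_n$.

The direction $e$ was arbitrary, so using this pair in Section A.4 gives the lower bound for each nonzero linear combination of the $b_k$.

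Finally, (5) implies $\|\delta_k\|_2\le C\|v\|_2+n^{-1/2}$ for the rescaled pair. Since $n^{1/2}\rho_n\to\infty$, we get $\|v\|_2\ge c\rho_n$ for large $n$. The alternative of Section A.4 then has $\|m^*-m\|_2\ge c\lambda\rho_n$, and the same two-point argument gives the bound for $m$. ∎
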